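# Discontinuous Collapse of Synchrony in Sparse Inhibitory Networks with Short Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inhibitory pulse-coupled oscillators with a concave interaction function and moderate, heterogeneous couplings on directed random networks, in the limit of infinite size at a fixed, large mean degree $k$. For delays $\tau\le k^{-1/2-a}$, with any fixed $a>0$, and independent, identically distributed initial phases, we prove that only two outcomes are possible. Either all oscillators fire together in every cycle, or the network rate relaxes to that of the asynchronous state, in both cases up to errors that vanish as a power of $k$. The loss of synchrony is therefore discontinuous. For a network started in synchrony, the critical disorder is of order $\tau\sqrt{k/\ln k}$ if $k\tau$ exceeds a large constant, and below it the two states coexist. If $k\tau$ is less than a small constant, the critical disorder is zero: arbitrarily weak heterogeneity desynchronizes the network.

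---

Rhythms in networks of neurons and other pulse-coupled oscillators [1] have to withstand differences in the strengths of connections. With delayed inhibition and equal total input to all oscillators, synchrony is stable on arbitrary topologies [2]. Denker, Timme, Diesmann, Wolf and Geisel [3] found that coupling heterogeneity deforms this state into a periodic firing pattern. In their simulations the pattern gave way abruptly to asynchronous activity once its extent became comparable to the delay. They traced this to *critical* oscillators, whose pulses reach others that have not yet fired. This explains why a pattern ends, but not what follows: some oscillators might leave while the rest keep the rhythm [4], or the population might split into clusters [5]. In sparse networks the loss of synchrony has been studied by approximation and simulation [6]. Convergence to the asynchronous state has been proved for the continuum equation of identical, globally coupled oscillators without delay [7], and mean-field limits for diverging degree are known on finite time intervals [8]. To our knowledge it has remained open whether heterogeneity destroys synchrony in a large random network gradually or all at once, which state replaces it, and how much disorder this takes.

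This Letter answers these questions for sparse inhibitory networks with large degree and short delay. We prove that a macroscopic cluster cannot persist unless it contains almost all oscillators, and that without such a cluster the network becomes asynchronous. We then locate the transition up to constant factors. The product of degree and delay decides whether rare stray oscillators bring down the rhythm or are recaptured by it.

Take $N$ oscillators whose phases $\phi_i$ grow at unit speed. An oscillator that reaches phase 1 fires a spike and is reset to 0. After a delay $\tau>0$, a spike of $j$ arrives as a pulse at each of its targets $i$ and causes the jump

$$\phi_i\mapsto U^{-1}\big(U(\phi_i)-g_{ij}\big),\qquad g_{ij}=(g+\Delta J_{ij})/k_i. \tag{1}$$

Each directed connection is present independently with probability $k/N$, conditioned on all in-degrees $k_i$ being positive. The $J_{ij}$ are independent and uniform on $[-1,1]$. This is the inhibitory model of [3], with $g=-\hat\varepsilon$ and disorder $\Delta=\Delta\varepsilon$. The function $U$ is $C^2$ on an interval $(\phi_-,\infty)$, tends to $-\infty$ at $\phi_-\ge-\infty$, and satisfies $U'>0$, $U''<0$, $U(0)=0$ and $U(1)=1$. We assume

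$$0<3g<U'(1),\qquad 0\le\Delta\le g/2. \tag{2}$$

This class includes leaky integrate-and-fire neurons, and also the logarithmic $U$ with $b=2$ and $g=0.1$ used in [3].

The initial phases are independent, have a common law on $[0,1]$, and are independent of the network. No pulses are in transit at time 0. A reset precedes any pulse arriving at the same instant. In the *synchronous start*, all phases equal 1, so all oscillators fire at time 0.

Spikes of one oscillator are at least one time unit apart. An oscillator therefore receives input at most $3g$ in any interval shorter than 2, and this sets its phase back by at most $3g/U'(1)$. Hence consecutive spikes $s<t$ satisfy

$$1\le t-s\le\Lambda:=1+3g/U'(1)<2. \tag{3}$$

For the same reason the first spike occurs by time $\Lambda$, and always $\phi\ge1-\Lambda$ and $U(\phi)\ge-3g$.

There are two reference states. If every oscillator has the same total coupling $G$, the synchronous start yields a periodic orbit with period

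$$T(G)=\tau+1-U^{-1}\big(U(\tau)-G\big). \tag{4}$$

We write $T=T(g)$. Between pulses the potential $V=U(\phi)$ obeys $\dot V=f(V)$, where $f=U'\circ U^{-1}$ is positive and $f'<0$. The rate $r$ of the asynchronous state is the unique solution in $(0,f(1)/g)$ of

$$\frac1r=\int_0^1\frac{dV}{f(V)-gr}. \tag{5}$$

By (2), $2/3\le r<1$.

We let $N\to\infty$ with all other parameters fixed. Because of the delay, the spikes of an oscillator up to a given time depend only on an upstream neighborhood of bounded depth. The neighborhoods of two given oscillators converge in total variation to independent Galton–Watson trees, whose offspring number $K$ is Poisson with parameter $k$, conditioned to be positive (cf. [9]). By Chebyshev's inequality, for every bounded interval $I$,

$$N^{-1}\,\#\{\text{spikes of the network in }I\}\longrightarrow\nu(I)\quad\text{in probability},$$

where $\nu(I)$ is the expected number of spikes in $I$ of the root of the tree. The measure $\nu$ is the network rate. If $|I|<1$, then $\nu(I)$ is the fraction of oscillators that fire in $I$.

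**Theorem.** *Fix $U$ and $g$ as above and $a\in(0,1/2)$. There are positive constants $c$, $C$, $k_0$ such that the following holds for all $k\ge k_0$, $0<\tau\le k^{-1/2-a}$ and $0\le\Delta\le g/2$.*

*(i) For every law of the initial phases, exactly one of two alternatives occurs.*

*(S) There are times $t_0\le2$, $t_1,t_2,\dots$ with $1-3\tau\le t_{n+1}-t_n\le\Lambda+2\tau$ such that*

$$\nu[t_n-3\tau,\,t_n+3\tau]\ge1-C(k^{-1}+k\tau^2)\quad\text{for all }n. \tag{6}$$

*(A) The network rate becomes nearly constant:*

$$\limsup_{t\to\infty}\ \sup_{0\le u\le1}\big|\nu[t,t+u)-ru\big|\le Ck^{-a/3}. \tag{7}$$

*(ii) Uniformly distributed initial phases lead to (A).*

*(iii) If $\Delta\ge C\tau\sqrt{k/\ln k}$, every law of the initial phases leads to (A).*

*(iv) If $k\tau\le c$, the synchronous start leads to (A) for every $\Delta>0$.*

*(v) If $k\tau\ge C$ and $\Delta\le c\tau\sqrt{k/\ln k}$, the synchronous start leads to (S).*

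Thus the order parameter $\limsup_{t\to\infty}\nu[t,t+6\tau]$ is either $1-O(k^{-2a})$ or $O(k^{-a/3})$, and it can pass from one range to the other only by a jump. Let $\Delta_c$ be the infimum of the disorder strengths for which the synchronous start leads to (A). Within the range of the theorem,

$$\Delta_c=0\ \text{ for }k\tau\le c,\qquad \Delta_c\asymp\tau\sqrt{k/\ln k}\ \text{ for }k\tau\ge C .$$

In the proofs, $k$ is large. The constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $U$, $g$ and $a$, and may change from line to line. We put

$$\lambda=k^{-a},\qquad\eta=\lambda^{1/3},\qquad\zeta=k^{-1}+k\tau^2\le2\lambda^2 .$$

We begin with the response of a single oscillator. Its input is a measure $\mu$ with an atom at each arrival time, of mass equal to the coupling. A *free trajectory* ignores the threshold:

$$X(t)=x+\int_s^tf(X(u))\,du-\mu[s,t). \tag{8}$$

The actual potential obeys the same equation, with an additional unit pulse at each of its own spikes. We write $\Psi(s,t)$ for the free trajectory with $x=0$, so that $\Psi(s,t)=1$ for consecutive spikes $s<t$. All free trajectories below start in $[-3g,1]$ and run for at most 4 time units. They stay in a fixed compact set, on which $c\le f\le F$ and $c\le-f'\le C$ for a constant $F$.

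The difference of two trajectories solves a linear equation, so

$$X_1(t)-X_2(t)=E(s)(x_1-x_2)-\int_{[s,t)}E\,d(\mu_1-\mu_2). \tag{9}$$

Here $E(u)=\exp(-\int_u^t\alpha)$, and $\alpha$ is the mean of $-f'$ between the two trajectories. In particular $c\le E\le1$ and $c\le E'\le C$: a pulse has more effect the later it arrives. For a signed measure $\sigma$,

$$\int_{[s,t)}E\,d\sigma=E(s)\,\sigma[s,t)+\int_s^tE'(u)\,\sigma[u,t)\,du. \tag{10}$$

It follows that $|X_1(t)-X_2(t)|\le|x_1-x_2|+\|\mu_1-\mu_2\|$, where $\|\sigma\|$ is the supremum of $|\sigma(I)|$ over subintervals $I$ of the time interval considered.

**Lemma 1.** *Suppose that an oscillator fires at time $t'$, and let $t'-4\le u\le t'$.*

*(a) $\mu[u,t')\le F(t'-u)$.*

*(b) If $u\ge0$, the free trajectory started from $x\in[0,1]$ at time $u$ satisfies $X(t')\ge x+c(1-x)(t'-u)$.*

*(c) If $t'\in[t,t+\ell]$ and the preceding spike $s'$ lies in $[s,s+\ell]$, where $\ell\le1/4$, then $|\Psi(s,t)-1|\le2F\ell$.*

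*Proof.* Part (a) follows from (8), because $V(u)\le1=V(t')$ and there is no input before time 0. For (b), Eq. (9) gives $V(t')-X(t')\le E(u)(1-x)$, and $E(u)\le1-c(t'-u)$. For (c), part (a) gives $|\Psi(s,s')|\le F\ell$, hence $|\Psi(s,t')-1|\le F\ell$. It also gives $|\Psi(s,t')-\Psi(s,t)|\le F\ell$. ∎

The randomness of the network enters through one property of the tree. Given $K$, the $K$ input spike trains of the root are independent, each has the unconditional law of the root's own train, and they are independent of the root's couplings $g_j=(g+\Delta J_j)/K$. We write $G=\sum_jg_j$. The event $k/2\le K\le2k$ fails with probability at most $e^{-ck}$.

The mean input is $\bar\mu(I)=g\,\nu(I-\tau)$, and a bar will denote trajectories driven by $\bar\mu$. On any fixed interval of length at most 4,

$$\mathbb P\big(\|\mu-\bar\mu\|\le\lambda\big)\ge1-k^{-3}. \tag{11}$$

To see this, cut the interval into $O(1/\lambda)$ pieces, each a single point or an interval of $\bar\mu$-mass at most $\lambda/4$. Apply Hoeffding's inequality, with tolerance $\lambda/2$, to each union of consecutive pieces. The total failure probability is $O(\lambda^{-2}e^{-ck\lambda^2})$. We call realizations with $\|\mu-\bar\mu\|\le\lambda$ *typical* on the interval. For them $|\Psi-\bar\Psi|\le\lambda$.

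A group of spikes silences the network one delay later. Consequently, a cluster that is narrow on the scale $\lambda$ is narrow on the much finer scale $\tau$. Put $\gamma=g/(4F)$.

**Lemma 2.** *(a) If $\nu[s,s']\ge q$ and $s'-s<1$, then the open interval $(s'+\tau,\,s+\gamma q)$ has $\nu$-mass $O(e^{-ckq})$.*

*(b) A closed interval $I$ of length $O(\lambda)$ has all but $O(\lambda)$ of its $\nu$-mass in a window $[s,s+\tau]$ with $s\in I$.*

*Proof.* Except with probability $O(e^{-ckq})$, at least $Kq/2$ inputs fire in $[s,s']$. Then $\mu[s,s'+\tau]\ge gq/4$, and Lemma 1(a) proves (a).

For (b), let $I=[u,u']$ and $q=(|I|+\lambda)/\gamma$. There is nothing to prove if $\nu(I)<q$. Otherwise let $s$ be the first time with $\nu[u,s]\ge q$. The part of $I$ before $s$ has mass at most $q$. By (a), the part after $s+\tau$ has mass at most $\lambda$. ∎

Can a cluster hold, say, half of the oscillators? Its members would receive fluctuating numbers of pulses from outside, which should spread their next spikes by much more than $\tau$. The next lemma makes this precise without any assumption on the other oscillators. Let $q(t)$ be the probability that the root fires a spike other than its first in $[t,t+\tau]$.

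**Lemma 3.** *If $q=q(t)\ge\eta$, there is a time $t^-$ with $1-3\tau\le t-t^-\le\Lambda+2\tau$ such that*

$$\nu[t^-,t^-+\tau]\ge3/4,\qquad\nu[t^--3\tau,\,t^-+3\tau]\ge1-C\zeta/q^4 .$$

*Proof.* We first trace the cluster back by one cycle. Consider realizations that are typical on $[t-3,t+1]$ and have such a spike. By Lemma 1(c), the preceding spike $s'$ satisfies $\bar\Psi(s',t)=1+O(\lambda)$. Let $s_1<s_2$ be the preceding spikes in two such realizations. In the second one, Lemma 1(b) gives $\Psi(s_1,s_2)\ge c(s_2-s_1)$, and then (9) gives

$$c(s_2-s_1)\le\Psi(s_1,t)-\Psi(s_2,t)=O(\lambda).$$

All these preceding spikes therefore lie in one deterministic interval of length $O(\lambda)$. By Lemma 2(b), there is an $s$ such that the root has consecutive spikes in $[s,s+\tau]$ and $[t,t+\tau]$ with probability at least $q-O(\lambda)\ge q/2$. Hence $1-\tau\le t-s\le\Lambda+\tau$, and by Lemma 1(c),

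$$\mathbb P\big(|\Psi(s,t)-1|\le2F\tau\big)\ge q/2. \tag{12}$$

The variable $\Psi(s,t)$ depends on the input trains through their spikes in $[s-\tau,t-\tau)$. We distinguish three disjoint classes of trains according to these spikes:

- $\mathcal C$: there is exactly one, and it lies in $[s-\tau,s+2\tau]$.
- $\mathcal B_0$: there is none.
- $\mathcal B_1$: there is one at or after $s+\gamma q/2$.

We have just seen that $\mathbb P(\mathcal C)\ge q/2$. A train outside these classes has a spike in $(s+2\tau,s+\gamma q/2)$, which has probability at most $1/k$ by Lemma 2(a). Suppose $K\le2k$. By (9), replacing one input train in $\mathcal C$ by a train in $\mathcal B_0$ raises $\Psi(s,t)$ by at least $c/k$. Replacing it by a train in $\mathcal B_1$ lowers $\Psi(s,t)$ by at least $cq/k$. Both bounds hold whatever the other inputs are.

We now use a Bernoulli decomposition, as in [10]. Let $\mathcal B$ be $\mathcal B_0$ or $\mathcal B_1$, and put $\beta=\min\{\mathbb P(\mathcal C),\mathbb P(\mathcal B)\}$. Each input train can be generated as follows. With probability $2\beta$, draw one candidate conditioned on $\mathcal C$ and one conditioned on $\mathcal B$, and choose between them with a fair coin. Otherwise draw from the remaining part of the law. The number $M$ of coins is binomial with parameters $K$ and $2\beta$.

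Condition on everything except the coins, and identify an outcome with the set of coins that choose $\mathcal B$. The outcomes with $|\Psi(s,t)-1|\le2F\tau$ contain no chain of more than $m=1+Ck\tau/q$ sets. Such a family is a union of at most $m$ antichains. By Sperner's theorem it has at most $m\binom M{\lfloor M/2\rfloor}\le m2^M/\sqrt{M+1}$ members; this is Erdős's argument [11]. Since $\mathbb E[(M+1)^{-1}\mid K]\le1/(2\beta K)$, Eq. (12) yields

$$q/2\le(1+Ck\tau/q)(\beta k)^{-1/2}+e^{-ck}.$$

Thus $\beta\le C\zeta/q^4=O(\eta^2)$. This is less than $q/2$, so $\beta=\mathbb P(\mathcal B)$. Using both choices of $\mathcal B$, we obtain

$$\nu[s-\tau,s+2\tau]\ge\mathbb P(\mathcal C)\ge1-C\zeta/q^4 .$$

Lemma 2(b), applied to $[s-\tau,s+2\tau]$, provides $t^-$. ∎

Next we show that a network without clusters becomes asynchronous. For the continuum equation of identical oscillators, relaxation follows from contraction estimates for the quantile function [7]. Here the oscillators can overtake one another, so we work with the cumulative spike count instead.

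**Lemma 4.** *If $\nu[t,t+\tau]\le\eta$ for all large $t$, then (A) holds.*

*Proof.* Fix a large $t$, and let "typical" refer to $[t-4,t]$. We first show that a free trajectory started from $x\in[0,1]$ at a time $u\ge t-4$, under the mean input or a typical input, satisfies

$$X(v)\ge x-O(\eta)\qquad(u\le v\le t). \tag{13}$$

Consider all times in $[u,v)$ at which some typical realization fires. Choose one of them, $v'$, within $\tau$ of their supremum, or put $v'=u$ if there are none. Lemma 1(b) gives $\bar X(v')\ge x-\lambda$. Only atypical realizations fire in $(v'+\tau,v)$, so $\bar\mu[v',v)\le2g\eta+O(k^{-3})$. This proves (13).

For $s\in[t-4,t]$, put $P(s)=\bar\Psi(s,t)-1$ and $Q(s)=\nu[s,t)-1$. If a typical realization has no spike in $[s,t)$, then (13), applied from its last reset, gives $V(s)\ge-O(\eta)$. Since $V(t)\le1$, it follows that $P(s)\le O(\eta)$. If a typical realization has consecutive spikes $s_1<s_2$ in $[s,t)$, then $\Psi(s,s_1)\ge0$ by Lemma 1(b). Hence $\Psi(s,s_2)\ge1$, and (13) gives $P(s)\ge-O(\eta)$. Therefore

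$$P(s)>C\eta\ \Rightarrow\ Q(s)\ge-\eta,\qquad P(s)<-C\eta\ \Rightarrow\ Q(s)\le\eta .$$

The sum $P+Q$ equals $-2$ at $s=t$. It is positive at $s=t-4$, where $Q\ge1$ by (3). It changes by $O(\eta)$ when $s$ moves by at most $\tau$. So $P+Q=O(\eta)$ at some $s$, and the two implications show that $P$ and $Q$ are both $O(\eta)$ there. Moreover $t-s\ge1/2$, because $\bar\Psi(s,t)\le U(t-s)$.

Let $y(u)=\nu[0,u)-ru$, and let $Y$ solve $\dot Y=f(Y)-gr$ with $Y(0)=0$. Then $Y(1/r)=1$, and $\dot Y\ge c$ on $[0,4]$. Since $Q(s)=O(\eta)$, the mean value theorem gives a number $b\in[c,C]$ with

$$Y(t-s)-1=b\,[r(t-s)-1]=-b\,[y(t)-y(s)]+O(\eta).$$

Since $\|\bar\mu-g\nu\|=O(\eta)$, Eqs. (9) and (10) give

$$\bar\Psi(s,t)-Y(t-s)=-gE(s)[y(t)-y(s)]-g\int_s^tE'(u)[y(t)-y(u)]\,du+O(\eta).$$

The left sides add up to $P(s)=O(\eta)$. Solving for $y(t)$, we find

$$y(t)=\int y\,d\pi_t+O(\eta), \tag{14}$$

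where $\pi_t$ is a probability measure on $[t-4,t]$ that dominates $c$ times Lebesgue measure on $[t-1/2,t]$.

Let $y_-$ and $y_+$ be the infimum and supremum of $y$ on a late interval $[u-4,u]$. Each $\pi_t$ gives weight at least $c/4$ to times before $t-1/4$. Advancing in sixteen steps of length $1/4$, we get from (14) that $y_--C\eta\le y\le y_++C\eta$ on $[u,u+4]$. The functions $y_++C\eta-y$ and $y-y_-+C\eta$ are thus nonnegative on $[u-4,u+4]$. Each of them, denoted $z$, satisfies

$$z(t)\ge c\int_{t-1/2}^tz-O(\eta)\qquad(u\le t\le u+4).$$

One of them has integral at least $(y_+-y_-)/8$ over $[u-1/4,u]$. In sixteen steps again, this one is at least $c(y_+-y_-)-O(\eta)$ throughout $[u,u+4]$. The oscillation of $y$ on $[u,u+4]$ is therefore at most $(1-c)(y_+-y_-)+O(\eta)$. Iteration proves (7). ∎

*Proof of (i) and (ii).* Suppose that (A) fails. By Lemma 4, $\nu[t,t+\tau]>\eta$ for arbitrarily large $t$. For $t\ge2$ we have $q(t)=\nu[t,t+\tau]$, so Lemma 3 can be iterated backwards until a time below 2 is reached. From the second step on, $q\ge3/4$, and the times produced satisfy the bound in (6). We obtain arbitrarily long finite sequences of the kind required by (S). The function $t\mapsto\nu[t-3\tau,t+3\tau]$ is upper semicontinuous, so a diagonal subsequence yields an infinite sequence. The bounds (6) and (7) are incompatible for large $k$. This proves (i).

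For the synchronous start, $q(t)=\nu[t,t+\tau]$ for all $t>0$. The iteration then continues down to $t_0\in[-3\tau,0]$, a fact we use for (iv).

For uniform initial phases, consider a realization that is typical on $[0,3]$ and has its first spike in $[t,t+\tau]$, where $t\ge0$. By Lemma 1(a), the trajectory started from $U(\phi(0))$ under the mean input equals $1+O(\lambda)$ at time $t$. By (9), this confines $\phi(0)$ to a deterministic interval of length $O(\lambda)$. Hence $q(t)\ge\nu[t,t+\tau]-O(\lambda)$ for all $t$. If (A) failed, the backward iteration could therefore go on forever. This is impossible, since there are no spikes at negative times. ∎

How much heterogeneity can a persistent cluster bear? By (6), the fraction of oscillators that miss it must be polynomially small in $k$. Strong disorder produces too many of them.

*Proof of (iii).* Assume (S) and $\Delta>0$. Put $s=t_0-3\tau$ and $t=t_1-3\tau$. By (3) and Lemma 1(c), the event $Z=\{|\Psi(s,t)-1|\le12F\tau\}$ fails with probability $O(\zeta)$.

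Let $\xi=C_1\tau/\Delta$, where $C_1$ is a large constant. We show that $k\xi^2\ge c\ln k$, and may assume $\xi\le1/4$. Replace each $J_j$ of the root by $J_j+\xi(1-J_j^2)$, which again lies in $[-1,1]$. By (9), this lowers $\Psi(s,t)$ by at least $c\Delta\xi K^{-1}\sum(1-J_j^2)$, the sum being over the inputs that fire within $3\tau$ of $t_0$. If $C_1$ is large enough, the decrease exceeds $24F\tau$ with probability at least $3/4$. So with probability at least $1/2$, we have $K\le2k$ and the modified realization lies outside $Z$.

The density of a modified $J_j$ relative to the original law is $1+O(\xi)$ and has mean 1. Its second moment is therefore $1+O(\xi^2)$. The Cauchy–Schwarz inequality gives

$$1/4\le\mathbb P(Z^c)\,e^{Ck\xi^2}\le Ck^{-2a}e^{Ck\xi^2}.$$

Hence $k\xi^2\ge c\ln k$, that is, $\Delta=O(\tau\sqrt{k/\ln k})$. Together with (i), this proves (iii). ∎

When $k\tau$ is small, a single misplaced pulse shifts its target by more than one delay. One stray oscillator then creates of the order of $k$ others, which is incompatible with (S) however rare the first ones are.

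*Proof of (iv).* Suppose that (A) fails, and take the times $t_n$ constructed above, with $t_0\in[-3\tau,0]$. Put $W_n=[t_n-3\tau,t_n+3\tau]$ and $h=\kappa\tau$. The constant $\kappa\ge4$ is chosen below, and $k\tau$ is then taken small in terms of $\kappa$. Implied constants do not depend on $\kappa$.

By the bound on $\Delta$ just proved and Chebyshev's inequality, the event

$$\Gamma=\{k/2\le K\le2k,\ |G-g|\le\tau\}$$

has probability at least $1/2$. On $\Gamma$, every pulse has strength at least $g/(4k)>2Fh$. By Lemma 1(a), *no pulse arrives during the time $2h$ before a spike of the root*.

For consecutive spikes $s<t$ of the root, compare its potential with the free trajectory from 0 at $s$ that receives a single pulse $G$ at $s+\tau$. The latter reaches 1 at $s+T(G)$. Hence (9) gives, with some $v\in[c,C]$,

$$v\,[t-s-T(G)]=\sum_jg_jD_j,\qquad D_j=\sum_uE(u)-E(s+\tau), \tag{15}$$

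where $u$ runs over the arrivals from input $j$ in $[s,t)$.

Fix $n$, and call a train *regular* if it has spikes in both $W_n$ and $W_{n+1}$. These spikes are then consecutive. Since $\zeta\le2/k$, a train is regular with probability $1-O(1/k)$. With probability at least $c$, the event $\Gamma$ holds and all inputs are regular. So there is a realization in which, in addition, the root is regular. In it, each input has exactly one arrival between the root's two spikes, and all $D_j$ are $O(\tau)$. Thus

$$t_{n+1}-t_n=T+O(\tau). \tag{16}$$

Let $d=\frac12\min\{\gamma,2-\Lambda\}$, and define the gaps $\Omega_n=(t_n+d,\,t_{n+1}-h)$, with $\Omega_{-1}=\emptyset$. We claim:

*If $\Gamma$ holds, one input $j$ fires in $\Omega_n$, and all other inputs are regular, then the root fires in $\Omega_{n-1}\cup\Omega_n\cup\Omega_{n+1}$.*

Suppose it does not. For $m=n$ and $m=n+1$, the root must then fire in $[t_m-h,t_m+d]$. This follows from (3) if $m\ge1$, and from the initial condition if $m=0$. The regular inputs deliver at least $g/4$ in $W_m+\tau$, so Lemma 1(a) excludes a spike in $(t_m+4\tau,t_m+d]$. The root therefore has consecutive spikes

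$$s\in[t_n-h,\,t_n+4\tau],\qquad t\in[t_{n+1}-h,\,t_{n+1}+4\tau].$$

No pulse arrives shortly before $s$ or $t$, so each regular input $i$ has exactly one arrival in $[s,t)$, and it lies in $W_n+\tau$. With $e=\max\{t_n-s,0\}\le h$, we get $D_i=O(h)$ and $D_i\ge ce-O(\tau)$.

By (16), the left side of (15) is $O(h)$. Hence $D_j=O(kh)$. If $j$ had no arrival in $[s,t)$, we would have $D_j\le-c$. If it had one in $(s+d/2,t)$, we would have $D_j\ge c$. Both are excluded when $kh$ is small. In particular $D_j\ge-O(\tau)$, and (15) gives $t-s\ge T+ce-O(\tau)$, where we may take $c<1$. Using (16) again,

$$t_{n+1}-t\le(1-c)h+O(\tau)\le h-\tau,$$

provided $\kappa$ is large enough. But then the pulse that $j$ sends in $\Omega_n$ arrives in $(s+d/2,t)$, which we have excluded. This proves the claim.

Let $p_n$ be the probability of firing in $\Omega_n$. A regular train has no spike there, so the events in the claim are disjoint for different $j$. By independence of the inputs,

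$$p_{n-1}+p_n+p_{n+1}\ \ge\ \frac12\cdot\frac k2\,p_n\,(1-C/k)^{2k}\ \ge\ ckp_n. \tag{17}$$

Taking the supremum over $n$ shows that all $p_n$ vanish once $ck>3$.

It remains to show that any $\Delta>0$ creates stray spikes. Choose $G'\in(g-\Delta,g+\Delta)$. If $g+\Delta J_{ij}=G'$ on all connections of the tree, all oscillators fire at the times $mT(G')$. No pulse arrives within $\tau/2$ of a spike on this orbit, so the spike times up to any fixed horizon depend continuously on the couplings. Up to that horizon, the root is affected by only finitely many couplings. With positive probability, all of them are as close to the chosen values as we wish. Hence $mT(G')$ belongs to the support of $\nu$. Since $T(G')$ is continuous and strictly increasing, these points cover a half-line as $m$ and $G'$ vary. Thus $p_n>0$ for large $n$, a contradiction. ∎

When $k\tau$ is large, a few misplaced pulses no longer dislodge their target. To prove that synchrony lasts for all times, we must also show that oscillators which have left the cluster return to it.

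*Proof of (v).* Let $\theta$ be a small constant, on which the implied constants do not depend, and put $w=\theta\tau$. With a suitable choice of the constants in (v), we have $1/k\le\theta w$ and $\tau,\lambda\le\theta$. By Hoeffding's inequality we may also assume that

$$\Gamma'=\{k/2\le K\le2k,\ |G-g|\le\theta w\}$$

fails with probability $O(k^{-3})$.

We define reference times recursively, starting from $b_0=0$. Given $b_m$, put $I_m=[b_m-w,b_m+w]$. For a train, let $x_m$ be its spike in $I_m$, or $b_m$ if there is none. Define the idealized input

$$\mu_m=\sum_jg_j\,\delta_{x_{j,m}+\tau},\qquad\bar\mu_m=\mathbb E\mu_m .$$

As in (11), $\|\mu_m-\bar\mu_m\|\le\lambda$ except with probability $k^{-3}$. For $|s-b_m|\le\tau/4$, let $\Theta_m(s)$ be the time at which the free trajectory from 0 at $s$, driven by $\bar\mu_m$, reaches 1. Set $b_{m+1}=\Theta_m(b_m)$. Comparison with a single pulse $g$ at $b_m+\tau$ gives $b_{m+1}-b_m=T+O(w)$.

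The map $\Theta_m$ is a contraction. Indeed, the potential at time $b_m+\tau/2$ is $f(0)$-Lipschitz in $s$, and by (9) so is the potential at $b_m+2\tau$. The latter is below $-g/2$, where $U^{-1}$ is $1/f(-g/2)$-Lipschitz. The map $H(\psi)=U^{-1}(U(\psi)-g)$ is also a contraction on the range of possible phases, because $H'=f(U)/f(U-g)$. Let $\rho<1$ be a common Lipschitz constant of these maps.

We prove by induction that

$$\nu(I_m)\ge1-k^{-2}\quad\text{for all }m, \tag{18}$$

which implies (S). This holds for $m=0$. Assume it for all $m\le n$.

Call a train *regular in cycle $m$* if it has a spike in $I_m$ and no further spike before $b_{m+1}-\tau/2$. Call cycle $m$ *good* if $\|\mu_m-\bar\mu_m\|\le\lambda$ and all but at most three inputs are regular in it.

Suppose that $\Gamma'$ holds, that $\|\mu_m-\bar\mu_m\|\le\lambda$, and that the root fires at a time $s$ with $|s-b_m|\le\tau/4$. Let $s'$ be its next spike. The measure $\mu_m-\bar\mu_m$ has total mass $G-g$ and lives on an interval of length $2w$. By (10), its effect on the potential after that interval is $O(\theta w+\lambda w)=O(\theta w)$. If at most three inputs miss $I_m$, the true input dominates $\mu_m$ up to mass $O(1/k)$. Therefore

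$$s'\ge\Theta_m(s)-O(\theta w)\ge b_{m+1}-\tau/2. \tag{19}$$

If cycle $m$ is good, the true input on $[s,b_{m+1}+\tau/2)$ equals $\mu_m$ up to mass $O(1/k)$. Then $s'=\Theta_m(s)+O(\theta w)$, and so

$$|s'-b_{m+1}|\le\rho\,|s-b_m|+O(\theta w)\le\tau/4. \tag{20}$$

An event of probability at most $2k^{-2}$ affects more than three inputs with probability $O(k^{-4})$. By (18) and (19), the root is therefore regular in a given cycle $m\le n$ with probability at least $1-k^{-2}-O(k^{-3})\ge1-2k^{-2}$. The same holds for each input. Thus each cycle $m\le n$ is good except with probability $O(k^{-3})$.

Choose $L=O(\ln k)$ with $\rho^{L-1}\le1/k$. With probability at least $1-k^{-2}$, the event $\Gamma'$ holds and all cycles from $\max\{0,n-2L\}$ to $n$ are good. We show that the root then fires in $I_{n+1}$. If $n\le2L$, this follows by iterating (20) from the spike at time 0, since $O(\theta w)/(1-\rho)\le w$ for small $\theta$.

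If $n>2L$, the earlier good cycles recapture the root from any state. Let $u_m=b_m+\tau-w$. Let $\psi_m$ be the phase of the root at $u_m$, but put $\psi_m=0$ if it fires in $[u_m,u_m+2w]$. For $n-2L\le m<n$, all but six inputs fire in both $I_m$ and $I_{m+1}$. The root thus receives $g+O(w)$ in $[u_m,u_m+2w]$, and $O(1/k)$ in the rest of $[u_m,u_{m+1})$. Its phase just after $u_m+2w$ is $H(\psi_m)+O(w)$; if it fired in that window, this uses Lemma 1(a). Adding 1 for each subsequent reset, its phase at $u_{m+1}$ is, by (4),

$$1+R(\psi_m)+O(w),\qquad R(\psi)=\tau+H(\psi)-H(\tau).$$

Phases never fall below $1-\Lambda>-1$, and each good cycle ends with at least one time unit of input $O(1/k)$. Hence $\psi_m\ge-O(w)$ for $m>n-2L$. For such phases,

$$(1-\rho)\tau-O(w)\le R(\psi_m)\le\tau+\rho .$$

For small $\theta$, the root therefore fires exactly once between $u_m+2w$ and $u_{m+1}$, and not in $[u_{m+1},u_{m+1}+2w]$. It follows that

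$$|\psi_{m+1}-\tau|\le\rho\,|\psi_m-\tau|+O(w).$$

Iterating gives $\psi_{n-L}=\tau+O(w)$. So the root has fired at a time $b_{n-L}+O(w)$, which is within $\tau/4$ of $b_{n-L}$ for small $\theta$. The remaining cycles, by (20), place a spike within $\rho^L\tau+O(\theta w)\le w$ of $b_{n+1}$. This completes the induction. ∎

To summarize, in the limit of infinite size, sparse inhibitory networks that satisfy (2) and have large degree and delay $\tau\le k^{-1/2-a}$ lose synchrony discontinuously. From independent, identically distributed phases they either keep a cluster of almost all oscillators or approach the asynchronous rate. For large $k\tau$, both states occur at weak disorder, and only the asynchronous one remains above a disorder of order $\tau\sqrt{k/\ln k}$. For small $k\tau$, any nonzero disorder carries the network from perfect synchrony to the asynchronous state.

These results show when the mechanism proposed in [3] acts on the whole network. The last step in the proof of (iv) does not require $k\tau$ to be small. For every $\Delta>0$, a positive fraction of the oscillators eventually fires far from the cluster. For small $k\tau$ these oscillators multiply and destroy the rhythm. Under the conditions of (v), the fraction that misses the cluster stays at most $k^{-2}$ in every cycle, so the rhythm outlives the exact firing pattern.

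Several questions remain. We have located the threshold only up to constant factors, have not shown that the outcome is monotone in $\Delta$, and have not resolved the crossover at $k\tau$ of order one. Alternative (A) concerns the network rate; it does not assert that individual spike trains are aperiodic, nor exclude clusters of relative size $O(k^{-a/3})$. Finally, $N\to\infty$ is taken before $t\to\infty$. The theorem therefore does not determine the ultimate attractor of a fixed finite network, such as those with $N=100$ simulated in [3].

---

[1] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[2] M. Timme, F. Wolf and T. Geisel, Phys. Rev. Lett. **89**, 258701 (2002); M. Timme and F. Wolf, Nonlinearity **21**, 1579 (2008). The first paper also reports the coexistence of synchronous and irregular states in simulations.

[3] M. Denker, M. Timme, M. Diesmann, F. Wolf and T. Geisel, Phys. Rev. Lett. **92**, 074103 (2004), arXiv:cond-mat/0309103.

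[4] M. Tsodyks, I. Mitkov and H. Sompolinsky, Phys. Rev. Lett. **71**, 1280 (1993).

[5] U. Ernst, K. Pawelzik and T. Geisel, Phys. Rev. Lett. **74**, 1570 (1995).

[6] N. Brunel and V. Hakim, Neural Comput. **11**, 1621 (1999); D. Golomb and D. Hansel, Neural Comput. **12**, 1095 (2000); A. Rothkegel and K. Lehnertz, arXiv:1403.0102; S. Luccioli, D. Angulo-Garcia and A. Torcini, arXiv:1902.03801.

[7] A. Mauroy and R. Sepulchre, IEEE Trans. Autom. Control **58**, 1154 (2013); J. A. Carrillo, X. Dou, P. Roux and Z. Zhou, arXiv:2404.13703.

[8] P.-E. Jabin and D. Zhou, arXiv:2309.04046; T. Song, arXiv:2608.16701.

[9] D. Lacker, K. Ramanan and R. Wu, arXiv:1904.02585; F. L. Metz, arXiv:2406.06346.

[10] M. Aizenman, F. Germinet, A. Klein and S. Warzel, Probab. Theory Relat. Fields **143**, 219 (2009).

[11] P. Erdős, Bull. Amer. Math. Soc. **51**, 898 (1945). Sperner's theorem states that a family of subsets of an $M$-element set, none containing another, has at most $\binom M{\lfloor M/2\rfloor}$ members.
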